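\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Sample Cost of Gaussian Differential Privacy\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations $\ep$-Gaussian differential privacy costs in high-dimensional exponential families, including all log-concave families. One private release of $n$ records can stand in for $n-k$ raw records in every test and every bounded-loss decision problem once $k\ge(1+o(1))D_1/\ep^2$. Here $D_1$ is the largest mean squared distance between two coupled copies of a standardized record. In dimension $d$, this threshold is sharp when $d^{1+c}\le n\ep^2\ll d^{3/2}$. We also find the exact limit of the Le Cam deficiency at $k=0$, which vanishes if and only if $n\ep^2\gg d^{3/2}$. Both results come from the exact constant for privately reproducing a sample mean. It is attained by clamping to a sublevel set of a Kantorovich potential and adding Gaussian noise. The lower bounds cover all mechanisms and allow $\ep$ to be fixed.
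\end{abstract}

\section{Introduction}

Differential privacy (DP; Dwork et al., 2006) requires published statistics to be randomized. Anyone planning a study needs to know how many observations this randomization will cost. Chen, Pasupathy and Awan (2026) studied the question for one-dimensional statistics under Gaussian differential privacy (GDP). By clamping at private quantiles and adding noise, they reproduce a sample mean up to $\widetilde O_p(1/(n\ep))$, and they use this estimator to build tests with asymptotic relative efficiency one.

Their work leaves three questions open. Which clamping regions and norms should be used in higher dimensions? How can nuisance parameters be handled? And is a clamped, noised statistic optimal among all private procedures? Relative efficiency cannot settle the last question, because it does not distinguish between losses of $o(n)$ observations.

In this paper, we answer these questions in high dimensions, with exact constants. For a law $\nu$ on $\R^d$ and $0<p\le1$, define
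\begin{equation}\label{eq:D}
\mathcal C(\nu)=\bigl\{\E(X-X')(X-X')^\top:\ X\sim\nu,\ X'\sim\nu\bigr\},
\qquad D_p(\nu)=\max_{C\in\mathcal C(\nu)}\tr C^p .
\end{equation}
The joint law of $(X,X')$ is arbitrary. Thus $D_p$ measures how far a typical record can be moved while remaining typical. The exponents $p=1/2$, $1$ and $2/3$ govern three different costs of privacy.

\paragraph{Contributions:}
\begin{itemize}
\item \textbf{Optimal clamping and private mean estimation.} Under a concentration assumption, the smallest attainable distance between an $\ep$-GDP estimator and the sample mean is $(1+o(1))D_{1/2}(\nu)/(n\ep)$. The lower bound holds with probability tending to one, for each $\nu$, and even for mechanisms that know $\nu$ (Theorem~\ref{thm:mean}).
\item \textbf{The number of observations lost.} In exponential families, a single release reproduces every procedure based on $n-(1+o(1))D_1/\ep^2$ raw records, including tests with nuisance parameters. When $n\ep^2\ll d^{3/2}$, no mechanism has a smaller constant (Theorem~\ref{thm:cost}). The loss is $4d/\ep^2$ observations for Gaussian data and $\pi^2d/(3\ep^2)$ for exponential data.
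\item \textbf{When privacy becomes negligible.} The deficiency of the best release relative to all $n$ raw records is
\[
2\Phi\Bigl(\frac{D_{2/3}^{3/2}}{2\sqrt2\,n\ep^2}\Bigr)-1+o(1)
\]
(Theorem~\ref{thm:def}). It vanishes exactly when $n\gg d^{3/2}/\ep^2$.
\end{itemize}

\noindent\textbf{Organization:} Section~2 gives background. Section~3 constructs the clamping region and states the result on means. Section~4 treats testing and deficiency, Section~5 gives examples, and Section~6 discusses limitations. Appendix~A contains the proofs.

\medskip
\noindent\textbf{Related Work:} We follow Chen, Pasupathy and Awan (2026) in comparing a private estimator with the sample mean and passing from there to tests. They also point out that symmetric clamping can be wasteful for skewed data. Canonne et al.\ (2019) showed that clamped likelihood ratios give the optimal sample complexity for simple hypotheses, up to constants. Biswas et al.\ (2020) and Huang, Liang and Yi (2021) clamp multivariate data to privately chosen balls.

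The closest sharp result is that of Dong, Su and Zhang (2021). They prove that Gaussian noise has the best constant in high dimensions among independent additive noises obeying a central limit theorem. Our lower bound assumes neither additivity nor regularity of the noise, and it also optimizes the sensitivity. Nikolov and Tang (2024) optimize the covariance of Gaussian noise on a given domain and prove near-optimality among unbiased mechanisms. Lemma~\ref{lem:shape} is a duality argument of the same kind. Dagan et al.\ (2024) obtain the rate $\tr\Sigma^{1/2}/(n\ep)$ up to logarithmic factors. Our lower bound is a tracing argument in the tradition of Bun, Ullman and Vadhan (2014) and Dwork et al.\ (2015), with a nonlinear tracing statistic that loses no constant.

In fixed dimension, Smith (2011) constructs efficient private estimators, Asiaee and Pal (2026) study noisy sufficient statistics, and Awan and Cai (2020) connect efficient estimators to synthetic samples with approximately the correct law. Private sampling is studied by Ghazi et al.\ (2023), Cheu and Nayak (2024), and Zare Moayedi, Yassaee and Ebrahimi (2026). To our knowledge, these works do not identify the optimal difference between input and output sizes. The exponent $3/2$ can be understood through Axelrod et al.\ (2020): a Gaussian sample can be enlarged by about $n/\sqrt d$ records undetectably, and privacy removes about $d/\ep^2$.

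\section{Background}

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$.

\subsection{Differential Privacy}

\begin{definition}[Dong, Roth and Su, 2022]
A mechanism $M$ is $\ep$-GDP if, for all datasets $\underline x,\underline x'$ differing in one record and every measurable $F$ with values in $[0,1]$,
\begin{equation}\label{eq:gdp}
\E F(M(\underline x))\le \mathsf G_\ep\bigl(\E F(M(\underline x'))\bigr),
\qquad \mathsf G_\ep(a)=\Phi(\Phi^{-1}(a)+\ep).
\end{equation}
\end{definition}

The function $\mathsf G_\ep$ is increasing and concave. GDP is preserved by post-processing, and squared budgets add under composition. If a statistic has sensitivity $b$ in the norm $\|A^{-1/2}\cdot\|$, adding $N(0,b^2A/\ep^2)$ noise makes it $\ep$-GDP. A pure $\ep'$-DP mechanism is GDP with parameter $2\Phi^{-1}(e^{\ep'}/(1+e^{\ep'}))$, which is at most $2\ep'$ for small $\ep'$.

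\subsection{Hypothesis Testing and Deficiency}

The following is the deficiency of Le Cam (1964), minimized over private releases.

\begin{definition}[Private deficiency]
For a model $\{P_\theta:\theta\in\Theta\}$, let
\[
\delta_\ep(n,m)=\inf_M\sup_{\theta\in\Theta}\TV(MP_\theta^n,P_\theta^m).
\]
The infimum runs over $\ep$-GDP mechanisms that read $n$ records and output $m$ records, and $MP_\theta^n$ is the law of the output.
\end{definition}

Suppose $M$ has error $\delta$ in this sense. Any procedure with loss in $[0,1]$ can be run on its output, and the risk changes by at most $\delta$ at every $\theta$. In particular, let $\psi$ be a level-$\alpha$ test on $m$ records, of any null hypothesis. Then $\frac{\alpha}{\alpha+\delta}\psi(M(\underline X))$ is a private level-$\alpha$ test whose power is everywhere at least that of $\psi$ minus $\delta+\delta/\alpha$. Measuring the loss by $n-m$ follows Hodges and Lehmann (1970).

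\section{Problem Formulation and Basic Algorithms}

\subsection{Problem Formulation}

Let $X_1,\dots,X_n$ be i.i.d.\ vectors in $\R^d$, with mean $\bar X$. All objects may depend on $d$. Limits are taken as $d\to\infty$ in the following regime, where $c,\ep_0>0$ are fixed.
\begin{itemize}
\item[(A.0)] $\ep\le\ep_0$, \quad $n\ep^2\ge d^{1+c}$, \quad $\log n=d^{o(1)}$.
\end{itemize}
A law $\nu$ satisfies the \emph{convex Poincar\'e inequality} with constant $K\ge1$ if
\begin{equation}\label{eq:poincare}
\Var_\nu f\le K^2\,\E_\nu\|\nabla f\|^2\quad\text{for every smooth convex }f.
\end{equation}
This is a multivariate subexponential condition. It implies, for an absolute constant $c_1$ and every convex $1$-Lipschitz $u$, that
\begin{equation}\label{eq:tail}
\nu(u\ge\E_\nu u+t)\le c_1e^{-t/(c_1K)}
\end{equation}
(see Adamczak and Strzelecki, 2019).

The set $\mathcal C(\nu)$ is convex and compact. Let $\Sigma$ be the covariance of $\nu$. The independent coupling gives $2\Sigma\in\mathcal C(\nu)$, and every $C\in\mathcal C(\nu)$ satisfies $C\preceq4\Sigma$. Hence
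\begin{equation}\label{eq:range}
2^p\tr\Sigma^p\le D_p(\nu)\le4^p\tr\Sigma^p .
\end{equation}
For centrally symmetric laws, reflection attains the upper bound.

\subsection{Transport Clamping}

Call a matrix $A\succ0$ \emph{admissible} for $\nu$ if $\tr(A^{-1}C)\le1$ for all $C\in\mathcal C(\nu)$. This bounds sensitivity only on average. The next lemma turns it into a worst-case bound on a set containing almost all of the mass.

\begin{lemma}[Clamping region]\label{lem:clamp}
Let $\nu$ satisfy \eqref{eq:poincare}, let $A\succeq a\,dI$ be admissible, and let $\gamma>0$. There is a nonempty closed convex set $\mathcal R$ of diameter at most $1+\gamma$ in the norm $\|A^{-1/2}\cdot\|$ such that
\[
\nu(\mathcal R^c)\le c_1\exp\bigl(-\gamma\sqrt{ad}/(4c_1K)\bigr).
\]
\end{lemma}

\begin{lemma}[Noise shape]\label{lem:shape}
Let $0<p\le1$ and $\gamma>0$. Let $C_*$ maximize $\tr(C+\gamma I)^p$ over $\mathcal C(\nu)$, and put $H=C_*+\gamma I$. Then $A_{p,\gamma}(\nu)=(\tr H^p)H^{1-p}$ is admissible, and $D_p(\nu)\le\tr H^p\le D_p(\nu)+\gamma^pd$.
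\end{lemma}

\subsection{Private Mean Estimation}

\noindent\textbf{Algorithm 1} (\texttt{Transport-Mean}). \emph{Input:} data, $\nu$, $\gamma$, $\ep$.
\begin{enumerate}
\item Set $A=A_{1/2,\gamma}(\nu)$ and take $\mathcal R$ from Lemma~\ref{lem:clamp}.
\item Let $\tilde x_i$ be the projection of $x_i$ onto $\mathcal R$.
\item Output $n^{-1}\sum_i\tilde x_i+N\bigl(0,(1+\gamma)^2A/(n\ep)^2\bigr)$.
\end{enumerate}
The algorithm is $\ep$-GDP on all inputs, whether or not they were drawn from $\nu$.

\begin{theorem}[Exact error of a private mean]\label{thm:mean}
Assume (A.0). Let $\nu$ satisfy \eqref{eq:poincare} with $K=d^{o(1)}$, and suppose that $\Sigma\preceq I$ and $\tr\Sigma\ge c_0d$ for a fixed $c_0>0$. Fix $\gamma_0\in(0,1)$.
\begin{itemize}
\item[(a)] For sufficiently small fixed $\gamma$, the output $M$ of Algorithm~1 satisfies
\[
P\Bigl(\|M-\bar X\|\le(1+\gamma_0)\frac{D_{1/2}(\nu)}{n\ep}\Bigr)\to1 .
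\]
\item[(b)] Every sequence of $\ep$-GDP mechanisms $M$ satisfies
\[
P\Bigl(\|M-\bar X\|\le(1-\gamma_0)\frac{D_{1/2}(\nu)}{n\ep}\Bigr)\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
In (a), no record is clamped with high probability. For (b), pair each $X_i$ with an alternative $X_i'$ drawn from an optimal coupling. Since $n\gg d$, the error $V=n(M-\bar X)$ is nearly independent of a typical difference $\Delta_i=X_i-X_i'$. An adversary deciding between $X_i$ and $X_i'$ therefore faces additive noise. A linear test is not enough at fixed $\ep$, because the mechanism can steer $V$ toward directions in which $\Delta_i$ is not Gaussian. We construct a map that removes these directions without increasing the norm, and whose Jacobian differs from the identity by a small multiple of $\sqrt d$ in Frobenius norm. The resulting test has Gaussian noise and essentially the same signal. If $V$ is too short, its tails violate \eqref{eq:gdp}. The full proof is in Appendix~A.2.
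\end{proof}

\section{Optimal Private Tests and Releases}

Consider a natural exponential family on $\R^d$, indexed by its mean $\theta\in\Theta$, with nonsingular covariances $\Sigma_\theta$. We identify each record with its sufficient statistic. Let $\nu_\theta$ be the law of $\Sigma_\theta^{-1/2}(X-\theta)$ under $P_\theta$, and set
\[
D_p=\sup_{\theta\in\Theta}D_p(\nu_\theta),\qquad
\mathcal E(\theta_0)=\bigl\{\theta:\|\Sigma_{\theta_0}^{-1/2}(\theta-\theta_0)\|\le(d/n)^{1/3}\bigr\}.
\]
Write $S_m=X_1+\dots+X_m$. For families on $\mathbb Z^d$, let $J$ be independent and uniform on $[-\frac12,\frac12)^d$, and let $[\cdot]$ denote rounding. Otherwise let $J=0$ and $[x]=x$. In both cases $[S_m+J]=S_m$. We assume the following.
\begin{itemize}
\item[(A.1)] Every $\nu_\theta$ satisfies \eqref{eq:poincare} with a common $K=d^{o(1)}$.
\item[(A.2)] The law of $S_m+J$ is within $o(1)$ of $N(m\theta,m\Sigma_\theta)$ in total variation, uniformly over $\theta\in\Theta$ and $n/2\le m\le n$.
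\item[(A.3)] The model has a $(1/d)$-net in total variation of size at most $\exp(d^{1+o(1)})$. For $p\in\{2/3,1\}$, some $\theta_0$ with $\mathcal E(\theta_0)\subseteq\Theta$ has $D_p(\nu_{\theta_0})\ge D_p-o(d)$.
\end{itemize}
Condition (A.3) says that $\Theta$ is neither enormous nor too thin. The other two conditions are often automatic.

\begin{proposition}\label{prop:models}
Under (A.0), conditions (A.1) and (A.2) hold for every exponential family with log-concave densities on $\R^d$. They also hold for independent Bernoulli coordinates with means in a fixed compact subset of $(0,1)$.
\end{proposition}

The next algorithm does not know $\theta$. It selects its clamping region privately.

\medskip
\noindent\textbf{Algorithm 2} (\texttt{Transport-Release}). \emph{Input:} data, $m$, $\gamma$, $\ep$, and a matrix $A_\theta$ admissible for $\nu_\theta$ for each $\theta\in\Theta$.
\begin{enumerate}
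\item From the first $n_0=\lceil n/\log d\rceil$ records, select $\hat\theta$ in the net of (A.3) under pure $(\ep/\log d)$-DP, as in Appendix~A.3.
\item Take $\mathcal R$ from Lemma~\ref{lem:clamp} for $(\nu_{\hat\theta},A_{\hat\theta})$. Project all $n$ records onto $\hat\theta+\Sigma_{\hat\theta}^{1/2}\mathcal R$.
\item Let $\tilde S$ be their sum plus $N\bigl(0,(1+2\gamma)^2\Sigma_{\hat\theta}^{1/2}A_{\hat\theta}\Sigma_{\hat\theta}^{1/2}/\ep^2\bigr)$ noise.
\item Output $m$ records from their conditional law given $S_m=[(m/n)(\tilde S+J)]$.
\end{enumerate}
The conditional law in step~4 does not depend on $\theta$. At impossible values of the sum, the output is arbitrary. The total GDP parameter is at most $\ep\{(1+\gamma)^2/(1+2\gamma)^2+4/\log^2d\}^{1/2}$, which is below $\ep$ for large $d$.

\subsection{The Cost in Observations}

\begin{theorem}[Exact sample cost]\label{thm:cost}
Assume (A.0)--(A.3), and fix $\gamma_0\in(0,1)$.
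\begin{itemize}
\item[(a)] If $k\ge(1+\gamma_0)D_1/\ep^2$, then $\delta_\ep(n,n-k)\to0$.
\item[(b)] If $0\le k\le(1-\gamma_0)D_1/\ep^2$ and $n\ep^2=o(d^{3/2})$, then $\delta_\ep(n,n-k)\to1$.
\end{itemize}
\end{theorem}

By Section~2.2, part (a) gives every test on $n-k$ records a private counterpart with the same level and asymptotically the same power. This includes optimal unbiased or invariant tests in the presence of nuisance parameters. The hypotheses need not be known when the release is made.

\subsection{Equal Sample Sizes}

The restriction $n\ep^2=o(d^{3/2})$ in part (b) cannot be removed, as the next result shows.

\begin{theorem}[Exact private deficiency]\label{thm:def}
Under (A.0)--(A.3),
\[
\delta_\ep(n,n)=2\Phi\Bigl(\frac{D_{2/3}^{3/2}}{2\sqrt2\,n\ep^2}\Bigr)-1+o(1).
\]
Since $2d^{3/2}\le D_{2/3}^{3/2}\le4d^{3/2}$, we have $\delta_\ep(n,n)\to0$ if and only if $n\ep^2/d^{3/2}\to\infty$.
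\end{theorem}

\begin{remark}
In the range $d^{1+c}\le n\ep^2\ll d^{3/2}$, the privacy error $d/(n\ep)$ is negligible next to the sampling error $\sqrt{d/n}$, yet the deficiency tends to one. The proof exhibits a task responsible for this: centering a confidence ellipsoid of prescribed size and shape. The lower bounds apply even to a mechanism designed for that task alone.
\end{remark}

\section{Examples}

Suppose $\nu$ is a product law with marginal quantile functions $Q_j$. Put $\kappa_j=\E(Q_j(U)-Q_j(1-U))^2$ for $U$ uniform on $(0,1)$. Then
\[
D_p(\nu)=\sum_j\kappa_j^p .
\]
Indeed, the antithetic coupling minimizes covariance, so $C_{jj}\le\kappa_j$ for every $C\in\mathcal C(\nu)$. Concavity gives $\tr C^p\le\sum_jC_{jj}^p$, and independent antithetic couplings attain equality.

The following models satisfy (A.1)--(A.3). For (A.3), note that total variation is $O(\|\theta-\theta'\|)$ and that $\kappa_j$ is continuous in $\theta_j$. We write $\lambda=d^{3/2}/(n\ep^2)$ and fix $0<a<b\le1/2$.
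\[
\begin{array}{llll}
\text{Model}&\Theta&\text{Observations lost}&\delta_\ep(n,n)+o(1)\\ \hline
N(\theta,I)&[-1,1]^d&4d/\ep^2&2\Phi(\sqrt2\lambda)-1\\
\text{Exponential}&[1,2]^d&\pi^2d/(3\ep^2)&2\Phi\bigl(\pi^2\lambda/(6\sqrt2)\bigr)-1\\
\text{Bernoulli}&[a,b]^d&2d/((1-b)\ep^2)&2\Phi\bigl(\lambda/(\sqrt2(1-b))\bigr)-1
\end{array}
\]
Calibrating the noise to a ball of radius $\sqrt d$ around the mean, in standardized coordinates, always costs $4d/\ep^2$. For skewed data this can be nearly twice the optimum.

For exponential coordinates with mean one, an optimal region is explicit. Let $u(x)=x^2+2\operatorname{Li}_2(e^{-x})-\pi^2/6$, where $\operatorname{Li}_2$ is the dilogarithm. The function $y\mapsto u(x)+u(y)-(x-y)^2$ is minimized where $e^{-x}+e^{-y}=1$, and it vanishes there by Euler's reflection formula. Also $\E u(X_j)=\pi^2/6$. Hence $\{x\ge0:\sum_ju(x_j)\le(1+\gamma)\pi^2d/6\}$ contains almost all of the mass and has squared diameter at most $(1+\gamma)\pi^2d/3$.

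\section{Discussion}

In the regime studied here, clamping followed by Gaussian noise is optimal among all GDP mechanisms, including the constant, provided the region is chosen by optimal transport.

The results have limits. They require $d\to\infty$, so they do not give the second-order loss of one-dimensional tests, and we have not optimized finite-sample constants. The deficiency concerns all decision problems together, and a particular test may cost less to privatize. Algorithm~1 uses $\nu$, and Algorithm~2 adapts only within a parametric family. Neither the pilot estimate nor the Kantorovich potential is claimed to be efficiently computable in general. Finally, \eqref{eq:poincare} excludes very sparse records, such as indicators of histogram cells.

\appendix
\section{Proofs and Technical Details}

Let $X$ be centered, with covariance at most $I$, and satisfy \eqref{eq:poincare}. Applying that inequality to quadratic forms gives
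\begin{equation}\label{eq:quad}
\Var(X^\top BX)\le4K^2\|B\|_F^2\qquad(B\succeq0).
\end{equation}
For a general symmetric $B$, splitting into positive and negative parts gives the same bound with $9$ in place of $4$. In particular, $\E\|X\|^4\le d^2+4K^2d$, and $\E\ip Xv^4\le5K^2$ for unit vectors $v$.

\subsection{Clamping and the Upper Bound of Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:clamp}]
Write $|x|=\|A^{-1/2}x\|$. Admissibility gives $\E|X-X'|\le1$ for every coupling. By Kantorovich duality for the cost $-|x-y|$ (Villani, 2009, Theorem~5.10), there are integrable $u_1,u_2$ with $|x-y|\le u_1(x)+u_2(y)$ everywhere and $\E u_1+\E u_2\le1+\gamma/2$.

Replace $u_2$ by $\sup_x\{|x-\cdot|-u_1(x)\}$, and then $u_1$ by $\sup_y\{|\cdot-y|-u_2(y)\}$. Neither function increases, the inequality is preserved, and both become convex and $1$-Lipschitz for $|\cdot|$. Their average $u$ satisfies $|x-y|\le u(x)+u(y)$ and $\E u\le1/2+\gamma/4$. Take $\mathcal R=\{u\le(1+\gamma)/2\}$. The diameter bound is immediate. Since $u$ is $(ad)^{-1/2}$-Lipschitz in the Euclidean norm, \eqref{eq:tail} bounds $\nu(\mathcal R^c)$.
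\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Differentiating along the segment from $C_*$ to any $C\in\mathcal C(\nu)$ gives $\tr(H^{p-1}C)\le\tr(H^{p-1}C_*)\le\tr H^p$. This is admissibility. The bounds on $\tr H^p$ follow from $x^p\le(x+\gamma)^p\le x^p+\gamma^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(a)]
By \eqref{eq:range}, $c_0d\le D_{1/2}(\nu)\le2d$. For fixed $\gamma$, all eigenvalues of $A$ are therefore of order $d$. Lemma~\ref{lem:clamp} and (A.0) give $n\nu(\mathcal R^c)\to0$, so with probability tending to one $M-\bar X$ is just the added noise. Its norm is $(1+o_p(1))(1+\gamma)\sqrt{\tr A}/(n\ep)$, and $\sqrt{\tr A}\le D_{1/2}(\nu)+\sqrt\gamma\,d$.
\end{proof}

\subsection{The Lower Bound of Section 3}

We may assume that $\nu$ is centered. Let $\pi$ be an exchangeable coupling attaining $D=D_{1/2}(\nu)$; symmetrizing a coupling does not change its matrix. Write $\Delta=X-X'$ and $C=\E\Delta\Delta^\top$.

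A function of $(x,x')$ is called \emph{symmetric} if it is unchanged when the two arguments are swapped. For a symmetric $f$ with values in $[0,1]$ and $q_f=\E f>0$, let $\E_f$ denote expectation under $f\pi/q_f$, and let $C_f=\E_f\Delta\Delta^\top$.

Quadratic forms in $\Delta$ need not concentrate under $\pi$. The first lemma finds a part of $\pi$ on which they do, by an energy increment in the style of Frieze and Kannan (1999).

\begin{lemma}[Reweighting]\label{lem:weight}
Fix $L,\eta>0$, and let $0\preceq G\preceq(L/d)I$. There is $q_0=q_0(L,\eta)>0$ such that, for large $d$, some symmetric $f$ with values in $[0,1]$ vanishes on $\{\|\Delta\|>4\sqrt d\}$ and satisfies
\[
q_f\ge q_0,\qquad\|C_f\|_F\le5\sqrt d,\qquad\tr(GC_f)\ge\tr(GC)-\eta,
\]
\begin{equation}\label{eq:flat}
\bigl\|\E_f[\psi\,(\Delta\Delta^\top-C_f)]\bigr\|_F\le\eta\sqrt d
\quad\text{for every symmetric $\psi$ with $|\psi|\le1$}.
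\end{equation}
\end{lemma}

\begin{proof}
For $B\succeq0$ with $\|B\|_F=1$, Cauchy--Schwarz and \eqref{eq:quad} give
\[
\E_f\Delta^\top B\Delta\le4\E_fX^\top BX\le4\sqrt d+8Kq_f^{-1/2}.
\]
Thus $\|C_f\|_F\le5\sqrt d$ for large $d$ whenever $q_f$ is bounded below.

Start from $f_0=\mathbf 1\{\|\Delta\|\le4\sqrt d\}$. By \eqref{eq:quad}, $q_{f_0}\to1$ and $\E\|\Delta\|^2(1-f_0)=o(d)$, so $\tr(GC_{f_0})\ge\tr(GC)-o(1)$. Define
\[
\mathcal J(f)=\|C_f\|_F^2/d+(50/\eta)\tr(GC_f).
\]
If \eqref{eq:flat} fails for some $\psi$, set $f_\pm=f\,(2\pm\psi)/4$ and $p_\pm=q_{f_\pm}/q_f\in[1/4,3/4]$. Then $C_f=p_+C_{f_+}+p_-C_{f_-}$ and
\[
C_{f_\pm}-C_f=\pm\E_f[\psi\,(\Delta\Delta^\top-C_f)]/(4p_\pm).
\]
Hence $p_+\mathcal J(f_+)+p_-\mathcal J(f_-)\ge\mathcal J(f)+\eta^2/9$. Replace $f$ by the better of $f_\pm$ and repeat.

After $j$ steps, $q_f\ge4^{-j}q_{f_0}$. For any fixed number of steps and large $d$, we therefore have $0\le\mathcal J\le25+800L/\eta$. So the process stops within $9(25+800L/\eta)/\eta^2$ steps. At that point $\mathcal J(f)\ge\mathcal J(f_0)$ gives $\tr(GC_f)\ge\tr(GC_{f_0})-\eta/2$.
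\end{proof}

The second lemma moves a vector to a direction in which a given law looks Gaussian. It uses the characteristic function form of Stein's identity (Tikhomirov, 1980).

\begin{lemma}[Gaussianizing map]\label{lem:flow}
For $r\in(0,1)$ and $\zeta>0$, there is $L_1=L_1(r,\zeta)$ with the following property. Let $\xi\in\R^d$ have the same law as $-\xi$, with $\E\xi\xi^\top=I$, and put
\[
e=\sup_{v\in\R^d}\bigl\|\E[(\xi\xi^\top-I)\cos\ip\xi v]\bigr\|_F,\qquad
m_3=\sup_{\|v\|=1}\E|\ip\xi v|^3<\infty.
\]
For every probability measure $\rho$ on the ball $\mathbb B=\{\|v\|\le r\}$, there is a $C^1$ map $g:\mathbb B\to\mathbb B$ such that:
\begin{itemize}
\item[(i)] $\|\nabla g\|_\op\le L_1$, $\|\nabla g-I\|_F\le L_1(1+e)$, and $\nabla g$ is $L_1m_3$-Lipschitz in operator norm;
\item[(ii)] $\int\|\varphi_v-\varphi\|_\infty\,\rho(dv)\le\zeta$, where $\varphi_v$ is the density of $\ip\xi{g(v)}+(1-\|g(v)\|^2)^{1/2}N_0$ and $N_0\sim N(0,1)$ is independent of $\xi$.
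\end{itemize}
\end{lemma}

\begin{proof}
Fix $\Omega,\tau_0\ge1$. Let $\chi_v(\omega)=\E\cos(\omega\ip\xi v)$ be the characteristic function of $\ip\xi v$, and define
\begin{gather*}
z_\omega(v)=\E[\xi\sin(\omega\ip\xi v)]-\omega\chi_v(\omega)v,\\
\alpha_\omega(v)=\ip v{z_\omega(v)}=-\chi_v'(\omega)-\omega\|v\|^2\chi_v(\omega),\qquad
z(v)=\int_0^\Omega\alpha_\omega(v)z_\omega(v)\,d\omega .
\end{gather*}
Integrating the linear differential equation for $\chi_v$ gives
\begin{equation}\label{eq:cf}
\sup_{|\omega|\le\Omega}\bigl|\chi_v(\omega)-\exp(-\omega^2\|v\|^2/2)\bigr|\le\int_0^\Omega|\alpha_\omega(v)|\,d\omega .
\end{equation}
We also have
\[
\nabla z_\omega(v)=\omega\,\E[(\xi\xi^\top-I)\cos(\omega\ip\xi v)]+\omega^2v\,\E[\xi^\top\sin(\omega\ip\xi v)].
\]
On $\mathbb B$, with constants depending only on $\Omega$, the quantities $z_\omega$, $\alpha_\omega$ and $\nabla\alpha_\omega$ are bounded. The matrix $\nabla z_\omega$ has operator norm $O(1)$, Frobenius norm $O(1+e)$, and Lipschitz constant $O(m_3)$ in operator norm. The same three bounds hold for $\nabla z$, because the extra term $z_\omega\nabla\alpha_\omega^\top$ has rank at most one.

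Let $g_\tau$ be the flow $\partial_\tau g_\tau=-z(g_\tau)$ with $g_0(v)=v$. Then
\[
\partial_\tau\|g_\tau\|^2=-2\int_0^\Omega\alpha_\omega(g_\tau)^2\,d\omega .
\]
So the flow stays in $\mathbb B$, and for some $\tau\le\tau_0$ we have $\iint\alpha_\omega(g_\tau(v))^2\,d\omega\,\rho(dv)\le1/\tau_0$. Take $g=g_\tau$. Gronwall's inequality applied to $\partial_\tau\nabla g_\tau=-\nabla z(g_\tau)\nabla g_\tau$ gives (i), with $L_1$ depending only on $\Omega$ and $\tau_0$. By Fourier inversion, \eqref{eq:cf} and Cauchy--Schwarz, the integral in (ii) is at most
\[
\Omega\sqrt{\Omega/\tau_0}+\int_\Omega^\infty\exp(-(1-r^2)\omega^2/2)\,d\omega .
\]
Choose $\Omega$ and then $\tau_0$ to make this at most $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(b)]
Let $V=n(M(\underline X)-\bar X)$. Suppose that, along a subsequence, $P(\|V\|\le(1-\gamma_0)D/\ep)\ge p_0>0$. Define $s>1$ by $s^5=1/(1-\gamma_0/2)$.

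A constant $\eta\in(0,s^5-s^4)$ will be chosen last. Constants in $O(\cdot)$ do not depend on $\eta$. Constants in $O_\eta(\cdot)$ may, and $o(\cdot)$ refers to $d\to\infty$ with $\eta$ fixed.

\smallskip
\emph{Step 1: choice of neighbors.} Let $w_1(u)$ equal $1$ for $\|u\|\le(1-\gamma_0)D/\ep$, equal $0$ for $\|u\|\ge(1-\gamma_0/2)D/\ep$, and be linear in $\|u\|$ in between. Let $\rho_1$ be the law of $V$ reweighted by $w_1$ and normalized. Define $G$ by
\[
G^{-1}=\ep^2\,\E_{\rho_1}VV^\top+\frac{\gamma_0D^2}{4d}I .
\]
Then $G\preceq(L/d)I$ with $L=4/(\gamma_0c_0^2)$, and $\tr G^{-1}\le D^2/s^5$. By Cauchy--Schwarz,
\[
\tr(GC)\ge(\tr C^{1/2})^2/\tr G^{-1}\ge s^5 .
\]
Take $f$ from Lemma~\ref{lem:weight}, and put $\ell=\tr(GC_f)\in[s^4,16L]$. From now on, $\Delta$ without an index has its law under $\E_f$, and $N\sim N(0,I)$. They are independent of each other and of $V$.

\smallskip
\emph{Step 2: normalization.} Put $\beta=(s-1)/L$ and
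\[
H=(C_f+\beta I)^{1/2},\qquad \xi=H^{-1}(\Delta+\sqrt\beta N),\qquad
T=\frac{\ep HG}{s\sqrt\ell},\qquad a=\frac{\ep\sqrt\ell}{s}\ge s\ep .
\]
The vector $\xi$ has a symmetric law and identity covariance. By \eqref{eq:quad} and $q_f\ge q_0$, it has $m_3=d^{o(1)}$.

To bound $e$, differentiate the characteristic function of $\Delta+\sqrt\beta N$ twice. This shows that $\E[(\xi\xi^\top-I)\cos\ip\xi v]$ equals
\[
\exp(-\beta\|H^{-1}v\|^2/2)\;H^{-1}\E\bigl[(\Delta\Delta^\top-C_f)\cos\ip\Delta{H^{-1}v}\bigr]H^{-1}
\]
plus a matrix of rank at most two. Both the displayed matrix and the total have operator norm at most $2$. Hence \eqref{eq:flat} gives $e\le\eta\sqrt d/\beta+6$.

Applying \eqref{eq:flat} with $\psi=\operatorname{sign}(\Delta^\top G\Delta-\ell)$ gives $\E|\Delta^\top G\Delta-\ell|\le\|G\|_F\,\eta\sqrt d\le L\eta$. Also $\E|N^\top G\Delta|\le4L/\sqrt d$. Therefore
\begin{equation}\label{eq:signal}
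\E|\ip\xi{T\Delta}-a|\le L\eta\ep+o(\ep).
\end{equation}
Using $\|C_f\|_F\le5\sqrt d$ and $C_f\preceq(4/q_0)I$, we get
\begin{equation}\label{eq:move}
\E\|T\Delta\|^2\le\ep^2\|G\|_\op^2\|H^2\|_F\|C_f\|_F=O(\ep^2/d),\qquad
\|T\Delta\|=O_\eta(\ep/\sqrt d).
\end{equation}

Next, $\E_{\rho_1}\|TV\|^2\le\tr(GH^2)/(s^2\ell)\le(1+\beta L)/s^2=1/s$. Let $w_2(u)$ equal $1$ for $\|Tu\|^2\le s^{-1/2}$, equal $0$ for $\|Tu\|^2\ge s^{-1/3}$, and be linear in $\|Tu\|$ in between. With $w=w_1w_2$, Markov's inequality gives
\[
\bar p:=\E w(V)\ge p_1:=p_0(1-s^{-1/2}).
\]
By \eqref{eq:move} and $\|\Delta\|\le4\sqrt d$, we have $|w(v\pm\Delta/2)-w(v)|=o(\ep)$ uniformly.

\smallskip
\emph{Step 3: the test.} Let $x_0=2\sqrt L\,\ep_0$, so that $a/2\le x_0$. By Mills' ratio, the derivative of $x\mapsto\Phi^{-1}(\bar p\,\Phi(x-t))$ tends to $1$ as $t\to\infty$, uniformly over $\bar p\in[p_1,1]$ and $|x|\le x_0$. We can therefore fix $t$ and $\zeta>0$, independently of $\eta$, with the following property. Whenever $R(t)=\bar p/2$ and $|R'(x)-\bar p\,\varphi(x-t)|\le\zeta$ for all $x$, the function $R$ maps $[-x_0,x_0]$ into a fixed compact subset of $(0,1)$, and
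\begin{equation}\label{eq:slope}
(\Phi^{-1}\circ R)'\ge s^{-1/2}\quad\text{on }[-x_0,x_0].
\end{equation}

Apply Lemma~\ref{lem:flow} with this $\zeta$, with $r^2=s^{-1/4}$, and with $\rho$ the law of $TV$ reweighted by $w(V)/\bar p$. Put $b(u)=(1-\|g(Tu)\|^2)^{1/2}$ and define
\[
F(y,u)=w(u)\,\E_N\Phi\Bigl(\frac{\ip{H^{-1}(y+\sqrt\beta N)}{g(Tu)}-t}{b(u)}\Bigr)\in[0,1],
\]
with $F=0$ where $w(u)=0$. This is a deterministic function. With $Y=\ip\xi{g(TV)}$, let
\[
R(x)=\E\Bigl[w(V)\,\Phi\Bigl(\frac{Y+x-t}{b(V)}\Bigr)\Bigr].
\]
Symmetry of $\xi$ gives $R(t)=\bar p/2$, and Lemma~\ref{lem:flow}(ii) gives the required bound on $R'$. So \eqref{eq:slope} holds.

If $w$ is nonzero at $V$ or at $V\pm\Delta/2$, then for large $d$ the segment between these points lies in $\{\|Tu\|\le r\}$. On that event, Taylor's theorem gives
\[
\ip\xi{g(TV\pm T\Delta/2)}=Y\pm\tfrac12\ip\xi{T\Delta}\pm\tfrac12\ip\xi{(\nabla g(TV)-I)T\Delta}+O(m_3\|\xi\|\|T\Delta\|^2).
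\]
Condition on $V$. Since $\xi$ has identity covariance, the third term has mean absolute value at most
\[
\|\nabla g(TV)-I\|_F\,(\E\|T\Delta\|^2)^{1/2}=O(\eta\ep)+o(\ep).
\]
By \eqref{eq:move}, the last term has mean $o(\ep)$, and $|b(V\pm\Delta/2)-b(V)|=o(\ep)$. The function $(x,b)\mapsto\Phi(x/b)$ is Lipschitz on $b\ge(1-r^2)^{1/2}$. Together with \eqref{eq:signal}, these bounds give
\begin{equation}\label{eq:expand}
\E F(\Delta,V\pm\Delta/2)=R(\pm a/2)+O(\eta\ep)+o(\ep).
\end{equation}

\smallskip
\emph{Step 4: privacy.} Extend the sample to i.i.d.\ pairs $(X_i,X_i')\sim\pi$, and write $\Delta_i=X_i-X_i'$ and $f_i=f(X_i,X_i')$. Let $\underline X^{(i)}$ be the sample with $X_i$ replaced by $X_i'$, and let $O_i=\sum_{j\ne i}X_j+(X_i+X_i')/2$. Then $nM(\underline X)-O_i=V+\Delta_i/2$.

Conditionally on all pairs, apply \eqref{eq:gdp} to the neighbors $\underline X,\underline X^{(i)}$ and the test $y\mapsto F(\Delta_i,ny-O_i)$. Swapping $X_i$ and $X_i'$ preserves the joint law, $f_i$ and $O_i$. It exchanges the two datasets and changes the sign of $\Delta_i$. Averaging with weights $f_i/q_f$ and using the concavity of $\mathsf G_\ep$, we obtain
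\begin{equation}\label{eq:priv}
\Pi_+\le\mathsf G_\ep(\Pi_-),\qquad
\Pi_\pm=\E\,\frac1n\sum_{i=1}^n\frac{f_i}{q_f}F(\pm\Delta_i,V+\Delta_i/2).
\end{equation}

Replace $V$ in the summands by a fixed $v$. They are then i.i.d., are bounded by $1/q_0$, vanish unless $\|v\|\le D/\ep+2\sqrt d$, and are Lipschitz in $v$ with a constant polynomial in $n$. Hoeffding's inequality on a net of size $\exp(O_\eta(d\log n))$ bounds the expected supremum over $v$ of the deviation of their average from its mean. The bound is $O_\eta(\sqrt{d\log n/n})$, which is $o(\ep)$ by (A.0). Since $\Delta$ and $-\Delta$ have the same law,
\[
\Pi_\pm=\E F(\Delta,V\pm\Delta/2)+o(\ep).
\]
Combining this with \eqref{eq:slope}, \eqref{eq:expand} and \eqref{eq:priv} gives
\[
\sqrt s\,\ep\le s^{-1/2}a\le\Phi^{-1}(R(a/2))-\Phi^{-1}(R(-a/2))\le\ep+O(\eta\ep)+o(\ep).
\]
Since $s>1$, this is false for small $\eta$ and large $d$.
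\end{proof}

\subsection{Upper Bounds of Section 4}

\begin{lemma}[Nearby parameters]\label{lem:near}
Assume (A.1) and fix $c'>0$. Let $\theta,\theta_0\in\Theta$, and suppose that $\TV(P_\theta,P_{\theta_0})\le d^{-c'}$ or $\|\Sigma_{\theta_0}^{-1/2}(\theta-\theta_0)\|\le d^{-c'}$. Then, uniformly for large $d$,
\[
\chi^2(P_\theta\|P_{\theta_0})\le4d^{-c'},\qquad
\|\Sigma_{\theta_0}^{-1/2}\Sigma_\theta\Sigma_{\theta_0}^{-1/2}-I\|_F=o(1).
\]
\end{lemma}

\begin{proof}
Let $Z=\Sigma_{\theta_0}^{-1/2}(X-\theta_0)$, and take unmarked expectations under $P_{\theta_0}$. The likelihood ratio is $\Lambda_a=e^{aW}/\E e^{aW}$, where $a\ge0$ and $W=\ip Zv$ for a unit vector $v$. For $a=o(1/K)$, the tail bound \eqref{eq:tail} gives $\|\Lambda_a-1-aW\|_{L^2}=O(a^2K^2)$. Also $\E|W|\ge(\E W^4)^{-1/2}\ge1/(3K)$.

At $a=d^{-c'/2}$, both the total variation distance and the tilted mean of $W$ therefore exceed $d^{-c'}$. Both are nondecreasing in $a$, by the monotone likelihood ratio property. So $a\le d^{-c'/2}$, which gives the bound on $\chi^2$. Cauchy--Schwarz and \eqref{eq:quad} then give $\|\E_\theta ZZ^\top-I\|_F\le3K\sqrt{\chi^2}$ and $\|\E_\theta Z\|^2\le\chi^2$.
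\end{proof}

\paragraph{The pilot estimate.} We use private hypothesis selection (see Bun et al., 2019). Let $\mathcal N$ be the net in (A.3), and let $\ep'=\ep/\log d$. Give $\vartheta\in\mathcal N$ the score $\max_E|P_\vartheta(E)-\hat P(E)|$. Here $\hat P$ is the empirical law of the first $n_0$ records, and $E$ ranges over the sets where one density in $\mathcal N$ exceeds another. Draw $\hat\theta$ with probability proportional to $\exp(-\ep'n_0\cdot\text{score}/2)$. This is pure $\ep'$-DP. Hoeffding's inequality, a union bound and the triangle inequality give, with probability tending to one,
\[
\TV(P_{\hat\theta},P_\theta)\le\frac3d+O\Bigl(\sqrt{\frac{\log(d|\mathcal N|)}{n_0}}+\frac{\log(d|\mathcal N|)}{\ep'n_0}\Bigr)\le d^{-c'}
\]
for a fixed $c'>0$. Call $\hat\theta$ \emph{good} when $\TV(P_{\hat\theta},P_\theta)\le d^{-c'}$.

\paragraph{No record is clamped.} In both uses of Algorithm~2, the eigenvalues of $A_\vartheta$ are uniformly of order $d$. For a good $\hat\theta$, Lemmas~\ref{lem:clamp} and~\ref{lem:near} and Cauchy--Schwarz show that an independent record from $P_\theta$ is clamped with probability at most $\exp(-d^{1/2-o(1)})$. For a record used by the pilot, pure DP increases the probability that it is clamped and $\hat\theta$ is good by a factor of at most $e^{\ep'}$. A union bound over the $n$ records lets us ignore clamping, at a cost of $o(1)$ in total variation, uniformly in $\theta$.

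\begin{proof}[Proof of Theorem~\ref{thm:cost}(a)]
Outputs can be discarded, so take $k=\lceil(1+\gamma_0)D_1/\ep^2\rceil=o(n)$ and $m=n-k$. Choose $\gamma$ with $(1+2\gamma)^2\le1+\gamma_0$, and run Algorithm~2 with
\[
A_\vartheta=\frac{\ep^2nk}{(1+2\gamma)^2m}I\succeq D_1I .
\]
These matrices are admissible. The noise is $N(0,(nk/m)\Sigma_{\hat\theta})$. By Lemma~\ref{lem:near}, it can be replaced by independent $N(0,(nk/m)\Sigma_\theta)$ noise at cost $o(1)$. Since $n+nk/m=n^2/m$, (A.2) shows that $(m/n)(\tilde S+J)$ is within $o(1)$ of $N(m\theta,m\Sigma_\theta)$, and hence of $S_m+J$. Step~4 maps the law of $S_m+J$ to $P_\theta^m$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:def}]
Take $m=n$ and $A_\vartheta=A_{2/3,\gamma}(\nu_\vartheta)$. By Lemma~\ref{lem:shape}, $\|A_\vartheta\|_F\le(D_{2/3}+\gamma^{2/3}d)^{3/2}$. Condition on the first $n_0$ records and on a good $\hat\theta$, and apply (A.2) to the other $n-n_0$ records. The conditional distance between $\tilde S+J$ and $S_n+J$ is at most $\TV(N(0,I),N(0,I+E))+o(1)$ for a matrix $E\succeq0$. By Lemma~\ref{lem:near},
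\[
\|E\|_F\le(1+o(1))\frac{(1+2\gamma)^2\|A_{\hat\theta}\|_F}{n\ep^2},\qquad
\|E\|_\op=O\Bigl(\frac d{n\ep^2}\Bigr)\to0 .
\]
If $\|E\|_F\to x<\infty$, the log-likelihood ratio of the two normal laws converges to $N(-x^2/4,x^2/2)$ under the first. Their distance then tends to $2\Phi(x/(2\sqrt2))-1$. If $x=\infty$, this is trivially an upper bound. Average over the conditioning, apply step~4, and let $\gamma\downarrow0$.
\end{proof}

\subsection{Lower Bounds of Section 4}

\begin{lemma}\label{lem:bayes}
Assume (A.0)--(A.2), and let $\mathcal E(\theta_0)\subseteq\Theta$ and $C\in\mathcal C(\nu_{\theta_0})$. Fix $\gamma,\kappa\in(0,1)$. Let $\gamma I\preceq B\preceq5I$, and suppose that $W=\tr(B^{1/2}CB^{1/2})^{1/2}$ is of order $d$. If $m=n-k$ with $0\le k=o(n)$, then
\[
\delta_\ep(n,m)\ge2\Phi\Bigl(\frac{\kappa}{2\sqrt2\|B\|_F}\Bigl[\frac{(1-\gamma)^2W^2}{n\ep^2}-\frac km\tr B\Bigr]\Bigr)-1-o(1).
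\]
\end{lemma}

\begin{proof}
Change coordinates so that $\theta_0=0$ and $\Sigma_{\theta_0}=I$, applying the same linear map to $J$. Let $S^*$ be the sum of the $m$ records output by an $\ep$-GDP mechanism. Using the same $J$ in both definitions, put
\[
x=\frac{S_n+J}{\sqrt n},\qquad y=\frac{\sqrt n\,(S^*+J)}m,\qquad v=y-x .
\]
Then $v/\sqrt n$ is the difference between an $\ep$-GDP estimator and $\bar X$.

\emph{The vector $v$ is long.} Let $\theta\in\mathcal E(0)$. By Lemma~\ref{lem:near}, $\TV(P_\theta,P_0)\to0$ and $\|\Sigma_\theta-I\|_F\to0$. Both laws have $\E\|X\|^4=O(d^2)$, so a maximal coupling between them has mean squared distance $o(d)$. Glue it to both ends of the coupling that defines $C$. This gives $C_\theta\in\mathcal C(P_\theta)$ within $o(d)$ of $C$ in trace norm. The ordered eigenvalues of $B^{1/2}C_\theta B^{1/2}$ and $B^{1/2}CB^{1/2}$ then differ by $o(d)$ in $\ell_1$, so $\tr(B^{1/2}C_\theta B^{1/2})^{1/2}=W+o(d)$. Apply Theorem~\ref{thm:mean}(b) to the law of $B^{1/2}X/3$, along any sequence of such $\theta$. It gives
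\begin{equation}\label{eq:long}
\inf_{\theta\in\mathcal E(0)}P_\theta\bigl(v^\top Bv\ge(1-\gamma)W^2/(n\ep^2)\bigr)\to1 .
\end{equation}

\emph{A prior.} Let $\theta=h/\sqrt n$, where $h\sim N(0,\frac\kappa{1-\kappa}I)$ is conditioned on $\theta\in\mathcal E(0)$. That event has probability tending to one. By (A.2) and Lemma~\ref{lem:near}, $(h,x)$ is within $o(1)$ in total variation of a Gaussian pair for which $h\mid x\sim N(\kappa x,\kappa I)$. By sufficiency, the law of $v$ given $(h,x)$ does not depend on $h$. So, at cost $o(1)$, we may assume that $Z=(h-\kappa x)/\sqrt\kappa$ is standard normal and independent of $v$.

\emph{A distinguishing statistic.} Let $Q=(h-\kappa y)^\top B(h-\kappa y)/\kappa$. Then
\[
Q=Z^\top BZ-2\sqrt\kappa\,v^\top BZ+\kappa v^\top Bv
\ge Z^\top BZ+(1-\gamma)\kappa\,v^\top Bv-\frac{(v^\top BZ)^2}{\gamma\,v^\top Bv}.
\]
The last term has mean at most $5/\gamma$. The variable $Z^\top BZ$ is asymptotically normal, with mean $\tr B$ and standard deviation $\sqrt2\|B\|_F\to\infty$. By \eqref{eq:long},
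\[
Q\ge Z^\top BZ+\kappa(1-\gamma)^2W^2/(n\ep^2)-O_p(1).
\]

Now compute $y$ from $m$ genuine records instead. By (A.2), $h-\kappa y$ is within $o(1)$ of $N(0,\kappa(1+\kappa k/m)I)$. So $Q$ is asymptotically normal, with mean $(1+\kappa k/m)\tr B$ and standard deviation $(1+o(1))\sqrt2\|B\|_F$.

Threshold $Q$ halfway between the two centers. If the bracket in the lemma is positive, the two probabilities differ by at least the stated amount; otherwise there is nothing to prove. This difference is at most the prior average of $\TV(MP_\theta^n,P_\theta^m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(b)]
By (A.3), choose $\theta_0$ and $C$ with $\tr C=D_1-o(d)$, and let $B=C+\gamma I$. Then $W\ge\tr C$ and $\tr B=\tr C+\gamma d$. Recall that $D_1\ge2d$. For $\gamma$ small in terms of $\gamma_0$, the bracket in Lemma~\ref{lem:bayes} is at least a positive constant times $d^2/(n\ep^2)$. Since $\|B\|_F\le5\sqrt d$, the argument of $\Phi$ tends to infinity.
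\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:def}]
Choose $\theta_0$ and $C$ with $\tr C^{2/3}=D_{2/3}-o(d)$, and let $B=C^{1/3}+\gamma I$. Then $W\ge\tr C^{2/3}$ and $\|B\|_F\le(\tr C^{2/3})^{1/2}+\gamma\sqrt d$. Apply Lemma~\ref{lem:bayes} with $k=0$, and let $\gamma\downarrow0$ and $\kappa\uparrow1$.
\end{proof}

\subsection{Verification of the Assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
\emph{Log-concave families.} Call a law isotropic if it is centered with identity covariance. We use three published facts.
\begin{enumerate}
\item An isotropic log-concave law satisfies the Poincar\'e inequality for all smooth functions, with $K^2=O(\log d)$ (Klartag, 2023).
\item Its density $p$ satisfies $\inf_{\|z\|\le1/9}p(z)\ge e^{-O(d)}\sup p$ (Lov\'asz and Vempala, 2007, Theorem~5.14).
\item Suppose an isotropic law has Poincar\'e constant $K^2$ and location Fisher information of trace at most $I_0$. Then the normalized sum of $m$ copies has relative entropy at most $\frac{K^2d}{2m}\log(1+\frac{mI_0}{K^2d})$ with respect to $N(0,I)$. This is the Stein kernel bound of Courtade, Fathi and Pananjady (2019) combined with the HSI inequality of Ledoux, Nourdin and Peccati (2015).
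\end{enumerate}
Fact~1 gives (A.1). For (A.2), let $Y=(m\Sigma_\theta)^{-1/2}(S_m-m\theta)$. It is isotropic and log-concave; call its density $p$. Put $s=d^{-2}$. For $\|z\|\le1/9$, log-concavity and Fact~2 give
\[
p((1-s)x+sz)\ge p(x)^{1-s}p(z)^s\ge e^{-O(ds)}p(x).
\]
So the density of $(1-s)Y+sz$ is at most $e^{O(ds)}p$. It follows that $Y$ is within $o(1)$ in total variation of $Y'=(1-s)Y+sN/(20\sqrt d)$, where $N\sim N(0,I)$ is independent.

Up to a scale factor $1+O(s)$, the vector $Y'$ is a normalized sum of $m$ i.i.d.\ isotropic log-concave vectors with Fisher information $O(d^6)$. The scale factor changes $N(0,I)$ by $O(s\sqrt d)$ in total variation. Facts~1 and~3, Pinsker's inequality and (A.0) now give (A.2).

\emph{Bernoulli families.} The Efron--Stein inequality and convexity give $\Var f(X)\le\E\|\nabla f(X)\|^2$ for smooth convex $f$. After standardization, this is (A.1) with constant $K$. By Stirling's formula, $\mathrm{Bin}(m,\theta_j)$ has entropy $\frac12\log(2\pi em\theta_j(1-\theta_j))+O(1/m)$, uniformly on compact subsets of $(0,1)$. This is also the differential entropy of the $j$th coordinate of $S_m+J$, whose variance is $m\theta_j(1-\theta_j)+1/12$. Hence $S_m+J$ has relative entropy $O(d/m)\to0$ with respect to $N(m\theta,m\Sigma_\theta)$.
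\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

R.~Adamczak and M.~Strzelecki (2019). On the convex Poincar\'e inequality and weak transportation inequalities. \emph{Bernoulli} 25.

A.~Asiaee and S.~Pal (2026). Noise-calibrated inference from differentially private sufficient statistics in exponential families. arXiv:2603.02010.

J.~Awan and Z.~Cai (2020). One step to efficient synthetic data. arXiv:2006.02397.

B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant (2020). Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}.

S.~Biswas, Y.~Dong, G.~Kamath and J.~Ullman (2020). CoinPress: practical private mean and covariance estimation. \emph{NeurIPS}.

M.~Bun, G.~Kamath, T.~Steinke and Z.~S.~Wu (2019). Private hypothesis selection. \emph{NeurIPS}.

M.~Bun, J.~Ullman and S.~Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}.

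C.~Canonne, G.~Kamath, A.~McMillan, A.~Smith and J.~Ullman (2019). The structure of optimal private tests for simple hypotheses. \emph{STOC}.

Y.-W.~Chen, R.~Pasupathy and J.~Awan (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.

A.~Cheu and D.~Nayak (2024). Differentially private multi-sampling from distributions. arXiv:2412.10512.

T.~Courtade, M.~Fathi and A.~Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist.} 55.

Y.~Dagan, M.~Jordan, X.~Yang, L.~Zakynthinou and N.~Zhivotovskiy (2024). Dimension-free private mean estimation for anisotropic distributions. \emph{NeurIPS}.

J.~Dong, A.~Roth and W.~Su (2022). Gaussian differential privacy. \emph{J.~R.\ Stat.\ Soc.\ B} 84.

J.~Dong, W.~Su and L.~Zhang (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.

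C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.

C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan (2015). Robust traceability from trace amounts. \emph{FOCS}.

A.~Frieze and R.~Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.

B.~Ghazi, X.~Hu, R.~Kumar and P.~Manurangsi (2023). On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549.

J.~Hodges and E.~Lehmann (1970). Deficiency. \emph{Ann.\ Math.\ Statist.} 41.

Z.~Huang, Y.~Liang and K.~Yi (2021). Instance-optimal mean estimation under differential privacy. \emph{NeurIPS}.

B.~Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}.

L.~Le Cam (1964). Sufficiency and approximate sufficiency. \emph{Ann.\ Math.\ Statist.} 35.

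M.~Ledoux, I.~Nourdin and G.~Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom.\ Funct.\ Anal.} 25.

L.~Lov\'asz and S.~Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

A.~Nikolov and H.~Tang (2024). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. \emph{ITCS}.

A.~Smith (2011). Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}.

A.~Tikhomirov (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab.\ Appl.} 25.

C.~Villani (2009). \emph{Optimal Transport: Old and New}. Springer.

R.~Zare Moayedi, M.~H.~Yassaee and J.~B.~Ebrahimi (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.
\endgroup

\end{document}
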